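# Average resistance of sparse Cartesian powers: optimality of large tori in dimension three and higher

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $d$-dimensional toroidal grid is the $d$-th Cartesian power of a cycle, and it is a standard test case for the average effective resistance. We ask whether its resistance can be lowered, at no cost in edges, by replacing the cycle with another connected graph that has $M$ vertices and at most $M$ edges. For $d\ge3$ and $M$ larger than an absolute constant, we prove that it cannot. The cycle is the unique minimizer, and a factor with $\ell$ leaves raises the resistance by at least a constant times $\ell/(Md^2)$. In dimension two the picture is reversed: the square of a star has bounded resistance, while the torus is within an additive constant of the worst square of a connected graph on $M$ vertices. The lower bound rests on a sharp spectral inequality for rooted trees.

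## 1 Introduction

When the edges of a graph are viewed as unit resistors, the mean resistance between two vertices measures how well the graph is connected. Up to normalization, this quantity is the Kirchhoff index, the mean commute time of the random walk, and the steady-state variance of a noisy consensus protocol [5, 6]. One would therefore like to make it small with a limited number of edges.

### Average resistance and toroidal grids

Rossi, Frasca and Fagnani [1] studied the average resistance $R_{\rm ave}$ of the toroidal grid $T_{M^d}$ with $d$ sides of length $M$. They proved that $R_{\rm ave}(T_{M^2})=\frac1{2\pi}\log M+O(1)$, and that for $d\ge3$ the resistance is of order $1/d$ when $M$ is large. The torus itself is by now well understood. As explained in [2], the conjecture of [1] on fixed $M$ follows from [4], and [3, Prop. 13.8] gives, for $d\ge3$,

$$\lim_{M\to\infty}R_{\rm ave}(T_{M^d})=\gamma(d):=\int_{[0,1]^d}\frac{\mathrm du}{2d-2\sum_i\cos 2\pi u_i}.$$

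These results do not say whether another network does better. Among arbitrary graphs with a given number of edges, the setting of Johnson and Walters [7], the torus is not optimal. For instance, the resistance of $6$-regular expanders of growing girth tends to $5/24$, which is less than $\gamma(3)=0.2527\ldots$. Such graphs give up the coordinate structure that makes the torus $d$-dimensional.

### Average resistance and the choice of the factor

Here we keep that structure and vary only the graph used along each coordinate. For $d=1$ and $d=2$, a star is far better than a long cycle. We show that from $d=3$ on, no factor with the same edge budget improves on a long cycle, even by a lower-order term. To our knowledge this extremal problem has not been solved before. Green functions of products are computed in [8], without optimizing the factor.

The closest results concern the spectrum of the factor itself. The path maximizes all coefficients of $\det(s+L)$ among trees [9, 10], and the cycle does so among unicyclic graphs [11]. The path also minimizes the Laplacian Estrada index [12] and, by recent work of Liu and Tang [13], several other sums that emphasize large eigenvalues. The resistance of a power instead emphasizes small eigenvalues, and it is not linear in the spectral measure of the factor. The heat traces of a large star and a long cycle cross, and which factor is better depends on $d$. In our proof the case $d=3$ is decided by the narrow inequality $0.25404\ldots>0.25273\ldots$ between two lattice Green functions.

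### Paper structure

Section 2 defines the problem and states the results. Section 3 proves them, treating in turn rooted trees, unicyclic graphs, powers with $d\ge3$, and squares. Section 4 lists some open questions.

## 2 Problem statement and main results

Let $X$ be a connected graph with $N$ vertices and unit resistors on its edges. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ be the eigenvalues of its Laplacian $L(X)$. With the normalization of [1],

$$R_{\rm ave}(X)=\frac1{2N^2}\sum_{u,v}R_{\rm eff}(u,v)=\frac1N\sum_{i\ge2}\frac1{\lambda_i}.$$

Adding an edge strictly decreases this quantity.

### 2.1 Sparse Cartesian powers

The vertices of the Cartesian power $G^d$ are the $d$-tuples of vertices of $G$. Two tuples are adjacent if they differ in exactly one coordinate and their entries there are adjacent in $G$. If $C_M$ is the cycle of length $M\ge 3$, then $T_{M^d}=C_M^d$.

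Let $\mathcal G_M$ be the set of connected simple graphs with $M$ vertices and at most $M$ edges, that is, the trees and the unicyclic graphs. These are exactly the connected factors for which $G^d$ has as many vertices as $T_{M^d}$ and no more edges. We write $\ell(G)$ for the number of vertices of degree one. The only graph in $\mathcal G_M$ with $\ell(G)=0$ is $C_M$.

### 2.2 Extremal results

**Theorem 1 (Dimension $d\ge3$).** *There are absolute constants $M_0$ and $c>0$ such that, for all $d\ge3$, $M\ge M_0$ and $G\in\mathcal G_M$,*

$$R_{\rm ave}(G^d)\ \ge\ R_{\rm ave}(T_{M^d})+\frac{c\,\ell(G)}{Md^2}.$$

In particular, for each $d\ge3$ the minimum of $R_{\rm ave}(G^d)$ over $\mathcal G_M$ tends to $\gamma(d)$. Counting edges and applying Jensen's inequality would give only $1/(2d)$. The next statement complements the theorem when $M$ is fixed.

**Proposition 2 (Large dimension).** *For a fixed unicyclic graph $G\ne C_M$ on $M$ vertices,*

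$$R_{\rm ave}(G^d)-R_{\rm ave}(T_{M^d})\sim\frac1{8Md^2}\sum_v(\deg v-2)^2\qquad\text{as }d\to\infty.$$

If $G$ has maximum degree three, the sum equals $2\ell(G)$. The last term in Theorem 1 is therefore optimal up to the value of $c$. Every tree in $\mathcal G_M$ is contained in a unicyclic graph, so the two results together also show the following: *apart from at most finitely many pairs $(M,d)$ with $M,d\ge3$, the cycle is the unique minimizer of $R_{\rm ave}(G^d)$ over $\mathcal G_M$.*

The assumption $d\ge3$ is necessary. The star $K_{1,M-1}$ has eigenvalues $0$, $M$, and $1$ with multiplicity $M-2$. Hence $R_{\rm ave}(K_{1,M-1}^d)\to1/d$ as $M\to\infty$, while the resistance of the torus diverges for $d\le2$. In dimension two the cycle is in fact essentially the worst choice.

**Theorem 3 (Dimension two).** *There is an absolute constant $K$ such that every connected graph $G$ with $M\ge2$ vertices satisfies*

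$$R_{\rm ave}(G^2)\le\frac1{2\pi}\log M+K.$$

By [1], $R_{\rm ave}(T_{M^2})\ge\frac1{2\pi}\log M-\frac7{12}$ for $M\ge4$. The torus thus attains this bound up to an additive constant.

### 2.3 An estimate for rooted trees

For a rooted tree $H$, let $L_0(H)$ be its Laplacian with the row and column of the root deleted. Let

$$V(\nu)=\int_{[0,1]^2}\frac{\mathrm du}{\nu+4-2\cos2\pi u_1-2\cos2\pi u_2}$$

be the Green function of the square lattice. Theorem 1 is derived from a version of the next inequality that includes a spectral shift.

**Theorem 4 (Rooted trees).** *Let $H$ be a rooted tree with $n$ non-root vertices, $\ell$ of which have no children. The eigenvalues $\nu_1,\dots,\nu_n$ of $L_0(H)$ satisfy*

$$\sum_{i=1}^nV(\nu_i)\ \ge\ n\,\gamma(3)+\ell\,\bigl(V(1)-\gamma(3)\bigr),$$

*where $V(1)-\gamma(3)=0.0013\ldots$. Equality holds for every star rooted at its center.*

## 3 Resistance and spectral sums

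For a graph $G$ with $M$ vertices, define

$$p_G(t)=\frac1M\operatorname{tr}e^{-tL(G)},\qquad F_G(s)=\operatorname{tr}\,(s+L(G))^{-1}=M\int_0^\infty e^{-st}p_G(t)\,\mathrm dt .$$

Then $F_G$ is the derivative of $\log\det(s+L(G))$. The subscript $C$ stands for $C_M$. The eigenvalues of $G^d$ are the sums of $d$ eigenvalues of $G$, so for connected $G$,

$$R_{\rm ave}(G^d)=\int_0^\infty\bigl(p_G(t)^d-M^{-d}\bigr)\,\mathrm dt. \tag{1}$$

The analogue of $p_G$ for the infinite path $\mathbb Z$ is $q(t)=\int_0^1e^{-t(2-2\cos2\pi u)}\mathrm du$. We have $p_G\ge1/M$. Also $p_C\ge q$, because the random walk on $C_M$ is a projection of the walk on $\mathbb Z$.

For $s>0$, define $\theta>0$ by $s=2\cosh\theta-2$, and set

$$x=e^{-\theta},\qquad w=x(1-x),\qquad a=\frac s{1+s}.$$

These functions of $s$ satisfy

$$s=\frac{(1-x)^2}x,\qquad 1-w=x(1+s),\qquad \theta'=\frac1{\sqrt{s(s+4)}}=\int_0^\infty e^{-st}q(t)\,\mathrm dt. \tag{2}$$

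We use two standard facts from linear algebra. First, suppose that $uv$ is a bridge and that the side containing $u$ is a tree. Gaussian elimination of that tree from $s+L$ has pivot $1+Y$ at $u$, and it replaces the contribution $1$ of the edge $uv$ to the diagonal entry at $v$ by

$$y_{uv}=\frac Y{1+Y},\qquad\text{where}\quad Y=s+\sum_{z\sim u,\ z\ne v}y_{zu}. \tag{3}$$

By induction, $y_{uv}$ is increasing and concave in $s$, vanishes at $s=0$, and is at most $s$ times the number of eliminated vertices.

Second, let $B$ be positive semidefinite. Adding $zz^{\mathsf T}$ to $B$ decreases $\operatorname{tr}(s+B)^{-1}$ by an amount in $[0,1/s]$, and multiplies $\det(s+B)$ by a factor in $[1,1+|z|^2/s]$. We call these the *rank-one bounds*.

### 3.1 Averages over the spectrum of the square lattice

Let $S=4-2\cos2\pi U_1-2\cos2\pi U_2$, with $U_1,U_2$ independent and uniform on $[0,1]$. Then

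$$\mathbb Ee^{-tS}=q(t)^2,\qquad \mathbb E(\nu+S)^{-1}=V(\nu),\qquad \mathbb E\,\theta'(S)=\gamma(3).$$

We need the following classical facts, in which $\mathbf K$ is the complete elliptic integral of the first kind as a function of the modulus.

- The variable $S$ has density $\rho(s)=\frac1{2\pi^2}\mathbf K\bigl(\sqrt{1-(1-s/4)^2}\bigr)$ on $[0,8]$; see [14, Ch. 5]. Extended by zero, $\rho$ is a nonincreasing function of $|s-4|$. Moreover $\rho\ge\frac1{4\pi}$ on $[0,8]$, and $\rho(s)=\frac1{4\pi}+O(s)$ as $s\downarrow0$.
- $V(\nu)=\frac2{\pi(\nu+4)}\mathbf K\bigl(\frac4{\nu+4}\bigr)$; see [14, Ch. 5]. Hence $V(1)=0.254049\ldots$, the reciprocal of the arithmetic–geometric mean of $5$ and $3$.
- Watson's integral gives $2\gamma(3)=0.505462\ldots$. The effective resistances $r_k$ between $0$ and $(k,0,0)$ in $\mathbb Z^3$ are, to six decimals,
$$r_2=0.419683,\qquad r_3=0.450372,\qquad r_4=0.464884 .$$
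See [15, Eq. (37) and Table I]. Closed forms are given in [16].

For $\sigma\ge0$ and $f\in C^1(0,\infty)$ with $f'(s)=O(s^{-1/2})$ near zero, define

$$J_\sigma(f)=-\mathbb E f'(\sigma+S).$$

We first give two sufficient conditions for this linear functional to be nonnegative. Both are of the familiar single-crossing type.

**Lemma 5.** *Let $\sigma\ge0$ and $w_\sigma=1/(11+2\sigma)$.*

*(a) If $f\ge0$ on $(0,\sigma+4)$ and $f\le0$ on $(\sigma+4,\infty)$, then $J_\sigma(f)\ge0$.*

*(b) If $h\in C^1[0,\frac14]$ has $h'\le0$ on $[0,w_\sigma]$ and $h'\ge0$ on $[w_\sigma,\frac14]$, then $J_\sigma(h(w))\ge0$.*

*Proof.* (a) The law of $S$ is symmetric and unimodal, so it is a mixture of uniform laws on intervals $[4-r,4+r]$ with $0<r\le4$. Each such law contributes
$$\frac{f(\sigma+4-r)-f(\sigma+4+r)}{2r}\ge0,$$
where $f(0)$ means $f(0+)$.

(b) The function $w(s)$ increases from $0$ to $\frac14$ on $(0,\frac12]$ and then decreases to $0$. The two preimages $s_-<s_+$ of a value $w$ correspond to a pair $x,1-x$. Since $s=x+1/x-2$, we get $s_-+s_+=1/w-3$. Changing variables on each branch gives

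$$J_\sigma(h(w))=\int_0^{1/4}h'(w)\,\bigl[\rho(s_+-\sigma)-\rho(s_--\sigma)\bigr]\,\mathrm dw .$$

If $w\ge w_\sigma$, then $s_-+s_+\le2(\sigma+4)$. In that case $s_+$ is at least as close to $\sigma+4$ as $s_-$ is, and the bracket is nonnegative. If $w\le w_\sigma$, the bracket is nonpositive. The integrand is therefore nonnegative. $\square$

Attaching a leaf to a tree will be described by the functions

$$\xi(w)=-\log(1-w),\qquad \Gamma_m(w)=\log\frac{1+mw}{1+(m-1)w},\qquad \Delta_m=\xi-\Gamma_m\qquad(m\ge0).$$

Inside $J_\sigma$ they are always composed with $w(s)$. By (2), $\xi=\theta-\log(1+s)$, so

$$\eta(\sigma):=J_\sigma(\xi)=\int_0^\infty e^{-\sigma t}q(t)^2\bigl(e^{-t}-q(t)\bigr)\,\mathrm dt .$$

In particular, $\eta(0)=V(1)-\gamma(3)\in(0.0013,\,0.0014)$.

**Lemma 6.** *There are constants $\sigma_0,c_1>0$ with the following properties. Set $\kappa(\sigma)=\eta(\sigma)$ for $0\le\sigma\le\sigma_0$, and $\kappa(\sigma)=\eta(\sigma)/(6+\sigma)$ for $\sigma>\sigma_0$.*

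*(a) $\kappa(\sigma)\ge c_1(1+\sigma)^{-3}$ for all $\sigma\ge0$, and $\kappa(\sigma)\ge0.0013$ for $\sigma\le\sigma_0$.*

*(b) For all $\sigma\ge0$ and every constant $m\ge0$, we have $J_\sigma(\Delta_m)\ge0$. If $m\ge1$, then $J_\sigma(\Delta_m)\ge\kappa(\sigma)$.*

*Proof.* We first choose $\sigma_0$. Since $x'=-x\theta'$,

$$-(w^2)'=2(x^2-3x^3+2x^4)\,\theta'.$$

The resolvent kernel of $\mathbb Z$ at distance $k$ is $x^k\theta'$. Its mean at $s=S$ is the Green function of $\mathbb Z^3$ at $(k,0,0)$, which equals $\gamma(3)-r_k/2$. Therefore

$$J_0(w^2)=-r_2+3r_3-2r_4>0.0016>\eta(0).$$

Both $J_\sigma(w^2)$ and $\eta(\sigma)$ are continuous on $[0,\infty)$ by dominated convergence. We may thus fix $\sigma_0>0$ such that

$$J_\sigma(w^2)\ge\eta(\sigma)\ge0.0013\qquad(0\le\sigma\le\sigma_0). \tag{4}$$

(a) The function $e^tq(t)$ is strictly convex. It has value $1$ and slope $-1$ at $t=0$, and it tends to infinity. Hence $e^{-t}-q(t)$ is positive before some time $t_0$ and negative afterwards. It follows that $\eta(\sigma)\ge e^{-\sigma t_0}\eta(0)>0$. Also $\eta(\sigma)\sim\sigma^{-2}$ as $\sigma\to\infty$, because $q^2(e^{-t}-q)=t+O(t^2)$. Together with continuity and (4), this proves (a).

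(b) Differentiating in $w$ gives

$$\Gamma_m'(w)=\frac1{(1+mw)(1+(m-1)w)},\qquad \Delta_m'(w)=\psi_m(w)\,\xi'(w), \tag{5}$$

where

$$\psi_m(w)=1-\frac1{(1+mw)\bigl(1+\frac{mw}{1-w}\bigr)}.$$

The function $\psi_m(w)$ is nonnegative and nondecreasing in both $w$ and $m$. Lemma 5(b), applied to $\Delta_m-\psi_m(w_\sigma)\xi$, yields

$$J_\sigma(\Delta_m)\ge\psi_m(w_\sigma)\,\eta(\sigma)\ge0 .$$

Since $\psi_1(w_\sigma)=1/(6+\sigma)$, only the case $m\ge1$, $\sigma\le\sigma_0$ remains.

In that case, note that $\Delta_1=-\log(1-w^2)$. Lemma 5(b) applied to $\Delta_1-w^2/(1-w_\sigma^2)$, together with (4), gives $J_\sigma(\Delta_1)\ge\eta(\sigma)$. Equivalently, $J_\sigma(\Gamma_1)\le0$. For $m\ge1$, the ratio

$$\chi(w)=\frac{\Gamma_m'(w)}{\Gamma_1'(w)}=\frac{1+w}{(1+mw)(1+(m-1)w)}$$

is positive and nonincreasing. Applying Lemma 5(b) to $\chi(w_\sigma)\Gamma_1-\Gamma_m$ gives $J_\sigma(\Gamma_m)\le\chi(w_\sigma)J_\sigma(\Gamma_1)\le0$. Thus $J_\sigma(\Delta_m)\ge\eta(\sigma)$. $\square$

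### 3.2 Bounds for rooted trees

For a rooted tree $H$ with $n$ non-root vertices, put

$$D_H(s)=n\theta-\log\det(s+L_0(H)).$$

The inequality $D_H\ge0$ below is in the spirit of [9, 10]. The bound on $J_\sigma(D_H)$ needs a finer observation. Seen from any non-root vertex, the tree acts like a half-line together with $m(s)$ pendant leaves, where $m$ is nonincreasing in $s$.

**Lemma 7.** *Suppose that $\ell$ of the $n$ non-root vertices of $H$ have no children. Then $D_H\ge0$, $|D_H'(s)|\le n/\sqrt s$, and*

$$J_\sigma(D_H)\ge\ell\,\kappa(\sigma)\qquad\text{for all }\sigma\ge0.$$

*Proof.* For a non-root vertex $v$, let $\phi_v$ be the diagonal entry of $(s+L_0(H))^{-1}$ at $v$. Gaussian elimination gives $1/\phi_v=s+\sum_{u\sim v}y_{uv}$. Here $y_{uv}=1$ if $u$ is the root, and (3) holds otherwise. We claim the following.

1. If $u$ is a child of $v$, then $y_{uv}=am$ for a nonincreasing function $m(s)\ge1$.
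2. If $u$ is the parent of $v$, then $y_{uv}=1-x+am$ for a nonincreasing function $m(s)>0$.

The first claim is proved by induction from the leaves. In (3) we have $Y=s+am_0$, where $m_0\ge0$ is nonincreasing. Hence

$$m=\frac{1+\nu}{1+a\nu},\qquad\text{where }\nu=\frac{m_0}{1+s}.$$

This expression is at least $1$, nondecreasing in $\nu$, and nonincreasing in $a$. Since $\nu$ is nonincreasing in $s$ and $a$ is increasing, the claim follows.

The second claim is proved by induction from the root. If $u$ is the root, then $m=x/a$, which is decreasing. Otherwise $Y=s+1-x+am_0$, where $m_0>0$ is nonincreasing. Then $1+Y=1/x+am_0$, and (3) gives

$$\frac1m=\frac1{x^2m_0}+\frac ax,$$

which is increasing in $s$.

Summing over the neighbors of $v$ and using (2), we obtain

$$\frac1{\phi_v}=\frac{1-x}x+a\,m(s)=a\Bigl(\frac{1-w}w+m(s)\Bigr). \tag{6}$$

Here $m$ is positive and nonincreasing, and $m\ge1$ if $v$ has a child. In particular $\phi_v\le x/(1-x)\le1/\sqrt s$. This proves the bound on $D_H'=n\theta'-\sum_v\phi_v$.

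Now build $H$ from its root by attaching one vertex at a time. Attaching a vertex to the root multiplies the determinant by $1+s$. This adds $\xi\ge0$ to $D_H$, and $J_\sigma(\xi)=\eta(\sigma)\ge\kappa(\sigma)$.

Attaching a vertex to a non-root vertex $v$ multiplies the determinant by $(1+s)(1+a\phi_v)$, where $\phi_v$ refers to the current tree. By (6), this adds $\Delta_{m(s)}(w(s))$ to $D_H$. By (5) and $\Delta_m(0)=0$, the quantity $\Delta_m(w)$ is nonnegative and nondecreasing in $m$. With $m_*=m(\sigma+4)$, the function

$$\Delta_{m(s)}(w(s))-\Delta_{m_*}(w(s))$$

therefore satisfies the hypothesis of Lemma 5(a). So this step increases $J_\sigma(D_H)$ by at least $J_\sigma(\Delta_{m_*})$. By Lemma 6, the increase is nonnegative, and it is at least $\kappa(\sigma)$ if $v$ already has a child.

The number of childless non-root vertices grows by one when we attach to the root or to a vertex that has a child. Otherwise it is unchanged. Hence exactly $\ell$ steps are of these two kinds, and the lemma follows. $\square$

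*Proof of Theorem 4:* We have $J_0(D_H)=\sum_iV(\nu_i)-n\gamma(3)$ and $\kappa(0)=V(1)-\gamma(3)$, so the inequality is Lemma 7 with $\sigma=0$. For a star rooted at its center, $L_0$ is the identity and $\ell=n$. $\square$

### 3.3 Bounds for unicyclic graphs

Since $\det(s+L(C_M))=2\cosh M\theta-2$, we have

$$F_C=M\theta'+W_C',\qquad\text{where}\quad W_C=2\log(1-x^M).$$

The function $W_C'$ is the Laplace transform of $M(p_C-q)\ge0$, so it is nonincreasing. Moreover,

$$0<W_C'(s)=\frac{2M\theta'}{e^{M\theta}-1}\le\frac1{\theta\sinh\theta}\le\frac1s. \tag{7}$$

The next lemma separates the tree-like part of a unicyclic graph from the effect of winding around its cycle.

**Lemma 8.** *Let $G$ be unicyclic with $M$ vertices. There is a smooth increasing function $W_G$ on $(0,\infty)$ with $2\log(1-x^3)\le W_G\le W_C$ such that, for every $\sigma>0$,*

$$\mathbb E\,(F_G-F_C)(\sigma+S)\ \ge\ \ell(G)\,\kappa(\sigma)+\mathbb E\,(W_G'-W_C')(\sigma+S).$$

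*Proof.* Let $g\ge3$ be the length of the cycle. Eliminating the pendant trees by (3) gives

$$\det(s+L(G))=A(s)\det\bigl(L(C_g)+\operatorname{diag}(Y_1,\dots,Y_g)\bigr),$$

where $A\ge1$, and each $Y_i\ge s$ is increasing in $s$. By the transfer-matrix formula for periodic Jacobi matrices, the last determinant equals $\operatorname{tr}\Pi-2$, where

$$\Pi=\prod_{i=1}^g\begin{pmatrix}2+Y_i&-1\\1&0\end{pmatrix},\qquad\det\Pi=1.$$

Determinants are monotone on positive definite matrices. Hence $\operatorname{tr}\Pi$ is increasing in $s$ and is at least $2\cosh g\theta$. We may therefore write $\operatorname{tr}\Pi=2\cosh\Theta$, with $\Theta\ge3\theta$ increasing. Define $W_G=2\log(1-e^{-\Theta})$.

Let $G_k$ be the $k$-fold cyclic cover of $G$, that is, a cycle of length $kg$ along which the pendant trees repeat periodically. The same formula, with $\Pi^k$ in place of $\Pi$, gives

$$\log\det(s+L(G_k))=k(\log A+\Theta)+2\log(1-e^{-k\Theta}). \tag{8}$$

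Delete one edge of the cycle of $G_k$ and join one of its endpoints to a new root. The resulting tree $H_k$ has $kM$ non-root vertices, at least $k\ell(G)$ of which have no children. The matrix $L_0(H_k)$ differs from $L(G_k)$ by two rank-one changes. By (8) and the rank-one bounds,

$$\frac1kD_{H_k}\to D:=M\theta-\log A-\Theta\qquad\text{and}\qquad\frac1kD_{H_k}'\to D'$$

pointwise as $k\to\infty$. Lemma 7 and dominated convergence give $D\ge0$ and $J_\sigma(D)\ge\ell(G)\kappa(\sigma)$.

From $D\ge0$ and $A\ge1$ we get $\Theta\le M\theta$, so $W_G\le W_C$. Finally, (8) with $k=1$ shows that $F_G-F_C=-D'+W_G'-W_C'$. $\square$

### 3.4 Continuous approximation of the cycle

We will linearize $p_G^3$ using the heat trace $q$ of the infinite path. This causes an error of order $1/M$, the same order as the gain from one leaf, so its constant matters. Put $\bar q=\max(q,1/M)$ and

$$\beta_M=(p_C^3-3q^2p_C)-(\bar q^3-3q^2\bar q).$$

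On $[1/M,\infty)$, the function $z\mapsto z^3-3q^2z$ is smallest at $z=\bar q$. Therefore every graph $G$ on $M$ vertices satisfies

$$p_G^3-p_C^3\ \ge\ 3q^2(p_G-p_C)-\beta_M. \tag{9}$$

The same function is at least $-2q^3$ on $[0,\infty)$, so

$$0\le\beta_M\le(p_C-q)^2(p_C+2q)\le3(p_C-q). \tag{10}$$

**Lemma 9.** *We have $\displaystyle\lim_{M\to\infty}M\int_0^\infty\beta_M(t)\,\mathrm dt<0.0027$.*

*Proof.* With $\delta=p_C-\bar q\ge0$,

$$\beta_M=\delta^2(3\bar q+\delta)+3(\bar q^2-q^2)\,\delta .$$

Substitute $t=M^2u/(4\pi)$, so that $M\beta_M\,\mathrm dt=M^3\beta_M\,\mathrm du/(4\pi)$. For fixed $u>0$,

$$Mq\to u^{-1/2},\qquad Mp_C\to1+\varepsilon(u),\qquad\text{where }\ \varepsilon(u)=2\sum_{j\ge1}e^{-\pi j^2u}.$$

To pass to the limit under the integral, we use two bounds. The inequality $\sin(\pi j/M)\ge2j/M$ for $0\le j\le M/2$ gives

$$1\le M\bar q\le Mp_C\le\sum_{j\in\mathbb Z}e^{-j^2u}.$$

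Also $M\delta\le M(p_C-q)\le2$, because $p_C$ is a Riemann sum for $q$ and the integrand has total variation at most $2$. Consequently $M^3\beta_M$ is $O(u^{-1/2})$ for $u\le1$ and $O(e^{-u})$ for $u\ge1$, uniformly in $M$.

For $u<1$, Jacobi's identity $1+\varepsilon(u)=u^{-1/2}(1+\varepsilon(1/u))$ shows that $M\delta\to u^{-1/2}\varepsilon(1/u)$. After replacing $u$ by $1/u$ in this range, the limit in the statement equals

$$\frac1{4\pi}\int_1^\infty\Bigl[(1+u^{-1/2})\,\varepsilon^2(3+\varepsilon)+3(1-u^{-1})\,\varepsilon\Bigr]\mathrm du .$$

For $u\ge1$ we have $\varepsilon(u)\le0.087\,e^{-\pi(u-1)}$ and $1-u^{-1}\le u-1$. The limit is therefore at most

$$\frac1{4\pi}\Bigl(\frac{3.087\cdot0.087^2}{\pi}+\frac{3\cdot0.087}{\pi^2}\Bigr)<0.0027 .\qquad\square$$

### 3.5 Bounds for the powers $G^d$ with $d\ge3$

*Proof of Theorem 1:* Suppose that $G$ is a tree and $M\ge4$, and join two vertices at distance two. This lowers $R_{\rm ave}(G^d)$ and produces a unicyclic graph with at least $\max(1,\ell(G)-2)\ge\ell(G)/3$ leaves. It therefore suffices to treat unicyclic graphs with $\ell=\ell(G)\ge1$.

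We show that there is an absolute constant $c_2>0$ such that, for all $M$ beyond an absolute threshold and all $\sigma\ge0$,

$$I(\sigma):=M\int_0^\infty e^{-\sigma t}\,(p_G^3-p_C^3)\,\mathrm dt\ \ge\ \frac{c_2\,\ell}{(1+\sigma)^3}. \tag{11}$$

By continuity we may assume $\sigma>0$. Since $q^2=\mathbb Ee^{-tS}$, inequality (9) and Lemma 8 give

$$I(\sigma)\ge3\ell\kappa(\sigma)+3\,\mathbb E(W_G'-W_C')(\sigma+S)-M\int_0^\infty e^{-\sigma t}\beta_M\,\mathrm dt. \tag{12}$$

*Case $\sigma>\sigma_0$.* We use $W_G'\ge0$, the monotonicity of $W_C'$, and (10). They give

$$I(\sigma)\ge3\ell\kappa(\sigma)-6W_C'(\sigma).$$

Since $x(\sigma)\le1/(1+\sigma)$, formula (7) shows that $(1+\sigma)^3W_C'(\sigma)=O\bigl(M(1+\sigma_0)^{-M}\bigr)$, uniformly for $\sigma>\sigma_0$. For large $M$, inequality (11) now follows from Lemma 6(a).

*Case $\sigma\le\sigma_0$.* On $[0,8]$, split the density as $\rho=\frac1{4\pi}+\bigl(\rho-\frac1{4\pi}\bigr)$, where both parts are nonnegative. Using $W_G'\ge0$ and the monotonicity of $W_C'$ again,

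$$\mathbb E(W_G'-W_C')(\sigma+S)\ \ge\ \frac1{4\pi}\Bigl[W_G-W_C\Bigr]_\sigma^{\sigma+8}-\int_0^8W_C'(s)\Bigl(\rho(s)-\frac1{4\pi}\Bigr)\mathrm ds .$$

The last integral depends only on $M$. It tends to zero by (7) and dominated convergence, because $(\rho(s)-\frac1{4\pi})/s$ is integrable.

Since $W_G\le W_C\le0$ and $W_G$ is increasing, the first term is at least $W_G(8)/(4\pi)$. As $x(8)=5-\sqrt{24}$,

$$\frac{W_G(8)}{4\pi}\ge\frac1{2\pi}\log\bigl(1-(5-\sqrt{24})^3\bigr)>-0.00017 .$$

Inserting this bound, Lemma 6(a) and Lemma 9 into (12), we find for large $M$ that

$$I(\sigma)\ge0.0039\,\ell-0.00051-0.0027\ge0.0006\,\ell .$$

This proves (11). In neither case does the threshold for $M$ depend on $G$ or $\sigma$.

Finally, let $d\ge3$. Convexity of $z\mapsto z^{d/3}$ gives

$$p_G^d-p_C^d\ge\frac d3\,p_C^{d-3}\,(p_G^3-p_C^3).$$

The function $p_C^{d-3}$ is an average of exponentials $e^{-\sigma t}$ with $0\le\sigma\le4(d-3)$. By (1) and (11),

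$$R_{\rm ave}(G^d)-R_{\rm ave}(T_{M^d})\ge\frac d{3M}\cdot\frac{c_2\,\ell}{(4d)^3},$$

which is the required bound. $\square$

*Proof of Proposition 2:* Let $Q=\sum_v(\deg v-2)^2$. Then $\operatorname{tr}L(G)=2M$ and $\operatorname{tr}L(G)^2=6M+Q$. Hence both $p_G$ and $p_C$ equal $1-2t+O(t^2)$, and

$$p_G-p_C=\frac Q{2M}\,t^2+O(t^3).$$

Write $p_G^d-p_C^d=d\,\zeta^{d-1}(p_G-p_C)$, with $\zeta$ between $p_G$ and $p_C$. Fix $t_1>0$ such that $p_G,p_C\le e^{-t}$ on $[0,t_1]$. Both heat traces decrease and their difference is integrable, so the range $t>t_1$ contributes $O(de^{-dt_1})$ to the difference of resistances. On $[0,t_1]$, substitute $t=u/d$ and apply dominated convergence. This gives

$$d^2\bigl(R_{\rm ave}(G^d)-R_{\rm ave}(T_{M^d})\bigr)\to\frac Q{2M}\int_0^\infty u^2e^{-2u}\,\mathrm du=\frac Q{8M}.\qquad\square$$

### 3.6 Analysis for the square $G^2$

Deleting edges increases resistance, so it is enough to prove Theorem 3 when $G$ is a tree. Choose any root. The *height* of a vertex is the number of vertices on a longest descending path that starts from it. Let $n_j$ be the number of vertices of height $j$. Then $n_1\ge n_2\ge\cdots$ and $\sum_jn_j=M$.

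**Lemma 10.** *Let $s>0$ and $r=\lfloor1/(4\sqrt s)\rfloor$. Then the tree $G$ satisfies*

$$F_G(s)\le\frac M{2\sqrt s}+\frac{2+n_{r+1}}s .$$

*Proof.* Call a vertex *high* if it is the root or has height greater than $r$, and *low* otherwise. The high vertices, say $n$ of them, form a rooted subtree with $b=\max(1,n_{r+1})$ childless vertices. They can therefore be partitioned into $b$ paths.

Delete the edges between different paths. Then add $b$ edges that join the paths into one cycle $C_n$, which is a loop if $n=1$ and a double edge if $n=2$. Call the new graph $G'$. The rank-one bounds give $F_G\le F_{G'}+b/s$.

Write $L_n=L(C_n)$. Eliminating the low vertices gives

$$\det(s+L(G'))=A(s)\det(L_n+Y),\qquad Y=\operatorname{diag}(Y_1,\dots,Y_n).$$

Here $A$ is the determinant of the block of $s+L(G')$ on the low vertices. Each diagonal entry of the inverse of that block is at most its value at $s=0$. That value is the distance from the vertex to the cycle, which is at most $r$. Hence $A'/A\le r(M-n)$.

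The properties listed after (3) give $sY_i'\le Y_i$ and $\sum_i(Y_i-s)\le s(M-n)$. Thus

$$s\,\frac{\mathrm d}{\mathrm ds}\log\det(L_n+Y)\le\operatorname{tr}\bigl[Y(L_n+Y)^{-1}\bigr]=n-\operatorname{tr}\bigl[L_n(L_n+Y)^{-1}\bigr].$$

The right-hand side is concave in $Y$, because matrix inversion is convex. Its tangent at $Y=sI$ bounds it by $sF_{C_n}(s)+\tau s(M-n)$, where $\tau\ge0$ is the common diagonal entry of $L_n(s+L_n)^{-2}$.

With $z=n\theta/2$ we have $sF_{C_n}=n\tanh(\theta/2)\coth z$. Therefore

$$\tau=\frac{(sF_{C_n})'}n=\frac{\theta'}{2\cosh^2(\theta/2)}\Bigl(\coth z-\frac{n\sinh\theta}{2\sinh^2z}\Bigr)\le\frac{\theta'}2\le\frac1{4\sqrt s}.$$

Here we used $\sinh\theta\ge\theta$ and $\coth z-z/\sinh^2z\le1$. The latter is equivalent to $1-e^{-2z}\le2z$.

By (7), $F_{C_n}\le n/(2\sqrt s)+1/s$. Collecting the terms,

$$F_G(s)\le\frac n{2\sqrt s}+(M-n)\Bigl(r+\frac1{4\sqrt s}\Bigr)+\frac{b+1}s\le\frac M{2\sqrt s}+\frac{2+n_{r+1}}s.\qquad\square$$

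*Proof of Theorem 3:* Set $B(u)=2+n_{\lfloor u/4\rfloor+1}$. This function is nonincreasing and $\int_0^MB\le6M$, so $uB(u)\le6M$ for $u\le M$. Lemma 10 becomes

$$F_G(u^{-2})\le\tfrac12Mu+u^2B(u). \tag{13}$$

All effective resistances in $G$ are less than $M$, so its eigenvalues satisfy $\sum_{i\ge2}1/\lambda_i\le M^2/2$. In particular $u_i:=\lambda_i^{-1/2}\le M$ for $i\ge2$. By (13),

$$M^2R_{\rm ave}(G^2)=\sum_{i\ge2}\Bigl(F_G(\lambda_i)+\frac1{\lambda_i}\Bigr)\le\frac M2\sum_{i\ge2}u_i+\sum_{i\ge2}u_i^2B(u_i)+\frac{M^2}2. \tag{14}$$

For the first sum on the right, we use

$$\frac\pi2\sum_{i\ge2}u_i=\int_0^\infty\sum_{i\ge2}\frac1{u^{-2}+\lambda_i}\,\frac{\mathrm du}{u^2}.$$

The ranges $u\le1$ and $u\ge M$ contribute at most $M$ and $M/2$, respectively. By (13), the remaining range contributes at most $\frac M2\log M+6M$. Hence $\sum_{i\ge2}u_i\le\frac M\pi\log M+5M$.

For the second sum, note that for $u\le M$,

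$$\#\{i\ge2:u_i\ge u\}\le2u^{-2}F_G(u^{-2})\le\frac{13M}u .$$

For $1\le2^k\le M$, the indices with $2^k\le u_i<2^{k+1}$ therefore contribute at most

$$52M\,2^kB(2^k)\le104M\int_{2^{k-1}}^{2^k}B(u)\,\mathrm du .$$

These contributions add up to $O(M^2)$. The indices with $u_i<1$ contribute at most $6M^2$. Substituting into (14) gives $R_{\rm ave}(G^2)\le\frac1{2\pi}\log M+O(1)$. $\square$

## 4 Conclusion

The passage from dimension two to dimension three changes the position of the torus among Cartesian powers with the same edge budget. In dimension two, the growth rate $\frac1{2\pi}\log M$ found in [1] is the largest possible for a connected factor, and a star reduces it to a constant. In every dimension $d\ge3$, and for all sufficiently long sides, no other factor achieves the resistance of the torus.

We have not computed $M_0$, and we do not know whether any exceptional pair $(M,d)$ exists. We expect that none does. Our argument uses convexity in a single heat trace, so it requires identical factors. It remains open whether a product of three different graphs from $\mathcal G_M$ can have smaller average resistance than $T_{M^3}$.
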